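# On the Conflict Between Inequivalent Loss Functions in Every Model of Limited Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that two loss functions either rank all quantizers alike, or disagree by a fixed amount about the best member of *every* quantizer class of limited capacity. The amount depends only on the two losses. The result holds for any number of hypotheses and any two nontrivial $f$-divergences, and it covers every class of finite VC dimension that separates infinitely many points. A companion theorem treats real-valued discriminants, including neural networks of any fixed size. For the logistic, exponential or squared loss, each such model admits a distribution under which it contains the Bayes classifier, yet every near-minimizer of the surrogate risk has excess error above a universal constant. The proofs show that near-agreement of two losses would let the model act as a noisy logic gate, and then apply von Neumann's theory of reliable computation. For decentralized detection we determine the worst-case disagreement exactly, in the limit of many quantization levels.

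## 1 Introduction

Quantizers for hypothesis testing have long been designed by maximizing an $f$-divergence [2, 12] in place of minimizing the probability of error [14, 19]. Learning algorithms make a similar substitution when they minimize a convex surrogate for the 0-1 loss, and this is harmless if all discriminant functions are available [7]. Nguyen, Wainwright and Jordan [17, 18] showed that the two substitutions are the same one. They also proved that two losses are *universally equivalent*, meaning that they order all quantizers identically under all distributions, only when their divergences agree up to a scale factor and a linear term. Duchi, Khosravi and Ruan [13] extended this theorem to several hypotheses. Kitagawa, Sakaguchi and Tetenov [15] showed that only hinge losses remain consistent under arbitrary constraints on the decision regions.

These necessity results allow the counterexample to choose the model as well as the distribution. A practitioner, however, chooses the model, and may hope that a well-designed or very large one makes the choice of loss nearly irrelevant. The negative results that we know of for a prescribed model exploit its particular form, as with linear predictors [8, 16]. General consistency bounds for restricted classes carry distribution-dependent additive terms [4]. There is also some support for the hope: for a fixed distribution, loss-optimal neural networks of most sizes are multicalibrated against smaller networks [10].

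The main result of this paper is that no model of limited capacity removes the dependence on the loss, even approximately. We prove three theorems.

- For any two nontrivial inequivalent divergences there is $c>0$ such that every quantizer class of limited capacity has a distribution under which each member is suboptimal for the two by a total of at least $c$ (Theorem 3).
- For any convex calibrated loss that is bounded below and not equivalent to the 0-1 loss, the same holds for real-valued models whose output can be shrunk and shifted (Theorem 9). The Bayes classifier may be required to lie in the model.
- As the number of levels per sensor grows, the disagreement in a decentralized detection network tends to the largest value possible for any quantizer class (Theorem 11).

The difficulty lies in making $c$ independent of the model, since a counterexample on a few points can be memorized by a larger model. We show instead that a model on which two losses nearly agree can approximate unions and intersections of its own decision regions. The restoring construction of von Neumann [21] keeps the errors from accumulating, so the model approximates every set, contrary to the bound on its capacity. We also borrow Blackwell's standard measures [9] and, in Section 5, the inner-product function of communication complexity [11].

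## 2 Background

We first fix notation for divergences, and then define the two notions that the paper relates.

### 2.1 Divergence measures and loss functions

Let $\mathcal X$ be any set and let $\mathcal Y=\{1,\dots,M\}$. All measures on $\mathcal X$ and $\mathcal X\times\mathcal Y$ have finite support, which only strengthens our lower bounds. A distribution $P$ is *regular* if $P(x,y)>0$ for all $y$ whenever $P(x)>0$. A *quantizer* is a map $q$ from $\mathcal X$ to a finite set. It induces the vectors $\mu_q(z)=(P(q(X)=z,\,Y=y))_{y\in\mathcal Y}$.

A *generator* is a convex, positively homogeneous function $G$ on $\Omega=(0,\infty)^M$, extended by $G(0)=0$. For regular $P$, the associated divergence is
$$I_G(q)=\sum_z G(\mu_q(z)).$$
For $M=2$, the choice $G(\mu,\pi)=\pi f(\mu/\pi)$ gives the $f$-divergence. A loss $\ell(t,y)$ that is bounded below, convex or not, gives the generator $G(p)=-\inf_t\sum_y p_y\ell(t,y)$. Its optimal risk after quantization is then $R_\ell(q)=-I_G(q)$ [13, 17].

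We call $G$ *trivial* if it is linear, in which case $I_G$ does not depend on $q$. We call $G_1$ and $G_2$ *equivalent* if $G_1-cG_2$ is linear for some $c>0$.

### 2.2 Conflict and capacity

Given a nonempty class $\mathcal Q$ of quantizers, write $e_G(q)=\max_{q'\in\mathcal Q}I_G(q')-I_G(q)$. The maximum exists because $P$ has finite support.

**Definition 1.** *The conflict between $G_1$ and $G_2$ on $\mathcal Q$ is*
$$\Delta(\mathcal Q)=\sup_{P\text{ regular}}\ \min_{q\in\mathcal Q}\ \big[e_{G_1}(q)+e_{G_2}(q)\big].$$

The *decision sets* of $\mathcal Q$ are the sets $q^{-1}(D)$, where $q\in\mathcal Q$ and $D$ is any set of outputs. A family $\mathcal H$ of subsets of $\mathcal X$ *separates* $W\subseteq\mathcal X$ if, for each ordered pair of distinct points $x,x'\in W$, some member of $\mathcal H$ contains $x$ but not $x'$.

**Definition 2.** *A family $\mathcal H$ has limited capacity if it separates some finite set $W$, with $|W|\ge2$, on which its traces have VC dimension at most $|W|/3$. A quantizer class has limited capacity if its family of decision sets does.*

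### 2.3 Illustrative examples

**Finite VC dimension.** Every family of finite VC dimension that separates an infinite set has limited capacity. On $\mathbb R^d$ this includes halfspaces, decision trees of bounded size, and ReLU networks with a fixed fully connected architecture [6].

**Decentralized detection.** Suppose that $S\ge2$ sensors each apply an arbitrary quantizer with $L\ge2$ levels. Take $W$ to be a grid with $K$ observations per sensor. There are at most $L^{SK}2^{L^S}$ traces on $W$, so their VC dimension is at most $SK\log_2L+L^S$. This is below $K^S/3$ for large $K$.

**Families that are excluded.** The family of all sets does not have limited capacity. Neither does the family of upper half-lines in $\mathbb R$, which separates no pair of points. Some such exclusion is needed, since isotonic regression is optimal for all proper losses at once [5].

## 3 Conflict between inequivalent divergences

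**Theorem 3.** *Let $G_1,G_2$ be nontrivial generators.*

*(a) If they are equivalent, then $\Delta(\mathcal Q)=0$ for every $\mathcal Q$.*

*(b) Otherwise there is $c=c(G_1,G_2)>0$ such that $\Delta(\mathcal Q)>c$ for every set $\mathcal X$ and every quantizer class $\mathcal Q$ of limited capacity on $\mathcal X$.*

Part (a) is immediate. Part (b) strengthens the characterizations of universal equivalence in [13, 17] in three ways. One prescribed class suffices, only its optimal members need to be compared, and the disagreement is bounded below uniformly over classes. The bound also holds for stochastic quantizers that are mixtures of members of $\mathcal Q$, because $I_G$ is convex in the quantizer.

The rest of this section proves (b). Throughout the paper, $\delta=1/400$.

### 3.1 From limited capacity to hard triples

**Definition 4.** *Probability measures $(\alpha,\nu,\beta)$ on $\mathcal X$ form a hard triple for $\mathcal H$ if there are $A,B\in\mathcal H$ with*
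$$\alpha(A)=1,\qquad \nu(B\setminus A)=1,\qquad \beta(A\cup B)=0,$$
*while every $C\in\mathcal H$ satisfies $\max\{\alpha(C^c),\,\nu(C^c),\,\beta(C)\}>\delta$.*

**Lemma 5.** *Suppose that $\mathcal H$ has limited capacity and contains $\emptyset$ and $\mathcal X$. Then either $\mathcal H$ or its family of complements has a hard triple.*

*Proof.* Suppose that neither does. Let $A,B\in\mathcal H$, and let $m$ be a probability measure on $\mathcal X$. We claim that some $C\in\mathcal H$ has
$$m\big(C\,\triangle\,(A\cup B)\big)\le\delta. \tag{1}$$
If one of $A$, $B\setminus A$, $(A\cup B)^c$ is null, take $C=B$, $A$ or $\mathcal X$, respectively. Otherwise the three conditional measures do not form a hard triple, which gives (1). Passing to complements gives the same statement for $A\cap B$.

Let $W$ be as in Definition 2, and identify sets with their traces on $W$. By (1) and the minimax theorem for finite games, there is a random member of $\mathcal H$ that differs from $A\cup B$ at each fixed $x\in W$ with probability at most $\delta$. The same is true for $A\cap B$. We regard these random choices as noisy gates with inputs $A,B$.

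Call $E\subseteq W$ *$\epsilon$-represented* if some random $C\in\mathcal H$ has $\Pr(x\in C\triangle E)\le\epsilon$ for every $x\in W$. If $E$ and $E'$ are $4\delta$-represented, one gate shows that $E\cup E'$ and $E\cap E'$ are $9\delta$-represented.

The error can now be reduced. Given independent copies $C_1,\dots,C_4$ of an $\epsilon$-representation, the set $(C_1\cup C_2)\cap(C_3\cup C_4)$ is wrong at a fixed point with probability at most $4\epsilon^2$. Computing it with three noisy gates adds at most $3\delta$. Since
$$4(9\delta)^2+3\delta\le4\delta,$$
the $4\delta$-represented sets are closed under union and intersection. They include the traces of $\mathcal H$, so by separation they include all subsets of $W$.

Put $N=|W|$. Every subset of $W$ is thus within Hamming distance $N/100$ of a trace. The Sauer–Shelah lemma [20] bounds the number of traces by $\sum_{j\le N/3}\binom Nj$. With $h_2$ the binary entropy function, we obtain
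$$2^N\le 2^{N(h_2(1/3)+h_2(1/100))}.$$
This is false, because $h_2(1/3)<0.9183$ and $h_2(1/100)<0.0808$. ∎

### 3.2 From hard triples to experiments

Let $\Sigma=\{u\in[0,\infty)^3:u_1+u_2+u_3=1\}$, with vertices $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Let $\mathcal E$ be the set of Borel measures $\sigma$ on $\Sigma$ with $\int u\,d\sigma=(1,1,1)$. It is compact and metrizable in the weak topology. Its members are the standard measures of experiments with three states [9]. The perfect experiment $\sigma^*$ puts unit mass at each vertex.

**Lemma 6.** *Suppose that there are classes $\mathcal Q_n$ of limited capacity with $\Delta(\mathcal Q_n)\to0$. Then there is a compact set $\mathcal K\subseteq\mathcal E$ with the following properties.*

*(K1) For all $p_1,p_2,p_3\in\Omega$, the two functionals $\int G_i(u_1p_1+u_2p_2+u_3p_3)\,d\sigma$, $i=1,2$, have a common maximizer on $\mathcal K$.*

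*(K2) $\mathcal K$ contains a measure $\sigma_A$ with $\sigma_A(\{\mathbf e_1\})=1$, and a measure $\sigma_B$ supported on $\{u_2u_3=0\}$.*

*(K3) $\sigma^*\notin\mathcal K$.*

*Proof.* Decision sets are closed under complements, so each $\mathcal Q_n$ has a hard triple $(\alpha,\nu,\beta)$. For $q\in\mathcal Q_n$, let
$$u_z=\big(\alpha(q=z),\ \nu(q=z),\ \beta(q=z)\big).$$
Let $\sigma_q\in\mathcal E$ put mass $\|u_z\|_1$ at $u_z/\|u_z\|_1$ for each nonzero $u_z$. The sets $\mathcal K_n=\{\sigma_q:q\in\mathcal Q_n\}$ are finite. Along a subsequence they converge in the Hausdorff metric to a compact set $\mathcal K$.

Consider the regular distribution proportional to $\alpha\otimes p_1+\nu\otimes p_2+\beta\otimes p_3$. Up to a factor independent of $n$ and $q$, its divergence $I_{G_i}(q)$ is the $i$th functional in (K1) evaluated at $\sigma_q$. Thus some member of $\mathcal K_n$ is within $o(1)$ of maximizing both functionals on $\mathcal K_n$. Both are continuous, so a limit point is a common maximizer on $\mathcal K$.

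A quantizer having $A$ as a decision set gives a measure supported on the closed set $\{\mathbf e_1\}\cup\{u_1=0\}$. One having $B$ as a decision set gives a measure supported on the closed set $\{u_2u_3=0\}$. Taking limit points proves (K2).

Finally, $\int\min(u_1+u_2,u_3)\,d\sigma_q$ is the minimum of $\alpha(C^c)+\nu(C^c)+\beta(C)$ over the decision sets $C$ of $q$, so it exceeds $\delta$. This continuous functional vanishes at $\sigma^*$, which proves (K3). ∎

### 3.3 Local form of a pair of divergences

We apply (K1) with the first state very rare and the other two nearly alike. In the limit, both divergences reward the same two things, namely isolating the first state and distinguishing the other two. Inequivalence makes them exchange these rewards at different rates.

We use the following fact [1, 3]. For a convex function on an open convex subset of $\mathbb R^M$, the set where the subdifferential has dimension at least two has $\sigma$-finite $(M-2)$-dimensional Hausdorff measure.

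**Lemma 7.** *Let $G_1,G_2$ be nontrivial and inequivalent, and let the compact set $\mathcal K\subseteq\mathcal E$ satisfy (K1). There are constants $\theta\ge0$ and $0<\kappa_1<\kappa_2$, and Borel functions $\Gamma_s$ on $\Sigma$ for $s\ge0$, such that:*

*(a) $\Gamma_s(u)$ is convex in $s$, and*
$$|\Gamma_s(u)-\Gamma_{s'}(u)|\le\theta|s-s'|u_1,\qquad |\Gamma_s(u)-s\theta u_1|\le u_2+u_3.$$

*(b) $\Gamma_0$ is upper semicontinuous, and $\Gamma_0(u)\le u_2\Gamma_0(\mathbf e_2)+u_3\Gamma_0(\mathbf e_3)$, with equality exactly when $u_2u_3=0$.*

*(c) For each $s>0$, a single $\sigma_s\in\mathcal K$ maximizes $\int\Gamma_s\,d\sigma+t\,\sigma(\{\mathbf e_1\})$ for all $t\in[\kappa_1s,\kappa_2s]$.*

*Proof.* Put $G=G_1+G_2$, which is not linear. Subtracting linear functions from the $G_i$ does not affect (K1). In each of the two cases below we choose a point $b\in\Omega$ and weights $\rho_1,\rho_2\ge0$ with sum one, and we normalize so that $G_i\ge0$ and $G_i(b)=0$. We then fix $a\in\Omega$ with
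$$\rho_2G_1(a)\ne\rho_1G_2(a). \tag{2}$$
Such a point exists, since otherwise the generators would be equivalent or one would be trivial.

We also choose a direction $v$ and positive scales $\epsilon_r\to0$ with $G_i(b\pm rv)=O(\epsilon_r)$ as $r\to0$. For fixed $s>0$, define
$$F_{i,r}(u)=\epsilon_r^{-1}\,G_i\big(u_1\epsilon_rsa+u_2(b+rv)+u_3(b-rv)\big).$$
By subadditivity,
$$0\le F_{i,r}(u)\le su_1G_i(a)+O(1)(u_2+u_3),\qquad F_{i,r}(\mathbf e_1)=sG_i(a). \tag{3}$$
We will show that, along a sequence $r\to0$,
$$F_{i,r}(u)\to F_i(u),\qquad \limsup F_{i,r}(u^{(r)})\le F_i(u)\quad\text{whenever }u^{(r)}\to u, \tag{4}$$
where
$$F_i=\rho_i\Gamma_s+sk_i\mathbf 1_{\{\mathbf e_1\}},\qquad k_i=G_i(a)-\rho_i\theta\ge0.$$
At $u=\mathbf e_1$, both claims follow from (3) and (a). It remains to treat $u\ne\mathbf e_1$, near which $u_2+u_3$ is bounded away from zero.

*Case 1: $\partial G(b)$ is a nondegenerate segment for some $b\in\Omega$.* The sets $\partial G_1(b)$ and $\partial G_2(b)$ sum to this segment, so they are parallel segments or points. Subtract from each $G_i$ the linear function given by the midpoint of $\partial G_i(b)$. Then $\partial G_i(b)=\rho_i[-n,n]$ for some $n\ne0$. Homogeneity and the directional derivative formula give
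$$G_i(b)=0,\qquad G_i(p)\ge\rho_i|n\cdot p|,\qquad G_i(b+w)=\rho_i|n\cdot w|+o(\|w\|).$$
Choose the sign of $n$ so that $\theta=n\cdot a\ge0$. Choose $v$ with $n\cdot v=1$, and set
$$\epsilon_r=r,\qquad \Gamma_s(u)=|s\theta u_1+u_2-u_3|.$$
Then (a) and (b) hold, and $k_i\ge0$. The expansion at $b$ shows that $F_{i,r}\to\rho_i\Gamma_s$ locally uniformly away from $\mathbf e_1$, which proves (4).

*Case 2: there is no such point.* By the fact quoted above, the set where $G$ is not differentiable has zero $(M-1)$-dimensional measure. Almost every line in any given direction therefore misses it. Take a segment on which $G$ is not affine, and translate it slightly so that $G$, and hence each $G_i$, is differentiable at all of its points. Let $v$ be its direction.

Let $\omega_i$ be the second-derivative measure of $G_i$ along the open segment. The measure $\omega=\omega_1+\omega_2$ is nonzero and has no atoms. By the differentiation theorem for Radon measures, we may choose $b$ in the support of $\omega$ to be a Lebesgue point of $d\omega_1/d\omega$, with value $\rho_1$. Parametrizing the segment as $b+tv$, we have
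$$|\omega_i-\rho_i\omega|([-\tau,\tau])=o\big(\omega([-\tau,\tau])\big)\qquad(\tau\to0).$$
Subtract linear functions so that $\nabla G_i(b)=0$. By homogeneity, $G_i(b)=0$ and $G_i\ge0$. Set
$$\epsilon_r=G(b+rv)+G(b-rv)=\int_0^r\omega([-\tau,\tau])\,d\tau>0.$$
Integrating the preceding estimate gives
$$\sup_{|t|\le1}\,\big|(G_i-\rho_iG)(b+rtv)\big|=o(\epsilon_r). \tag{5}$$

The convex functions $\psi_r(t)=G(b+rtv)/\epsilon_r$ map $[-1,1]$ to $[0,1]$, vanish at $0$, and satisfy $\psi_r(1)+\psi_r(-1)=1$. Along a sequence $r\to0$, they converge pointwise on $[-1,1]$, and locally uniformly in the interior, to a function $\psi$ with the same properties. Each $\psi_r$ is monotone on either side of $0$. Hence $\limsup\psi_r(t_r)\le\psi(t)$ whenever $t_r\to t$, including at $t=\pm1$. Define $\theta=0$ and
$$\Gamma_s(u)=(u_2+u_3)\,\psi\Big(\frac{u_2-u_3}{u_2+u_3}\Big),\qquad\Gamma_s(\mathbf e_1)=0.$$
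Property (a) is clear. The convex function $\psi$ is upper semicontinuous and is not affine, so it lies strictly below its chord on $(-1,1)$. This gives (b).

Since $G_i$ is convex with $\nabla G_i(b)=0$, its Lipschitz constant on a ball around $b$ tends to zero with the radius. Deleting the term $u_1\epsilon_rsa$ therefore changes $F_{i,r}$ by $o(1)$, locally uniformly away from $\mathbf e_1$. Together with (5), this proves (4).

*Passage to the limit.* By (K1), the functionals $\int F_{i,r}\,d\sigma$ have a common maximizer $\sigma^{(r)}$. Along a subsequence, $\sigma^{(r)}\to\sigma_s\in\mathcal K$. The functions $F_{i,r}$ are uniformly bounded. So for every $\sigma\in\mathcal K$,
$$\int F_i\,d\sigma=\lim\int F_{i,r}\,d\sigma\le\limsup\int F_{i,r}\,d\sigma^{(r)}\le\int F_i\,d\sigma_s.$$
The last step uses (4), Skorokhod's representation and Fatou's lemma.

Thus $\sigma_s$ maximizes every nonnegative combination of the two limiting functionals. By (2), the vectors $(\rho_1,k_1)$ and $(\rho_2,k_2)$ are linearly independent, and both lie in the closed positive quadrant. The cone they generate contains $(1,\kappa)$ for all $\kappa$ in some interval $[\kappa_1,\kappa_2]$ with $0<\kappa_1<\kappa_2$. This proves (c). ∎

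### 3.4 Proof of Theorem 3(b)

If the claim fails, Lemmas 6 and 7 apply. Write $J_s(\sigma)=\int\Gamma_s\,d\sigma$ and $\iota(s)=\sigma_s(\{\mathbf e_1\})\in[0,1]$. The function
$$V(s,t)=\sup_{\sigma\in\mathcal K}\big[J_s(\sigma)+t\,\sigma(\{\mathbf e_1\})\big]$$
is jointly convex and $\theta$-Lipschitz in $s$. For $t\in[\kappa_1s,\kappa_2s]$, it is affine in $t$ with slope $\iota(s)$.

We first show that $\iota$ is constant. Given $s_0>0$, choose $t$ and $\tau>0$ with $[t-\tau,t+\tau]\subseteq[\kappa_1s,\kappa_2s]$ for all $s$ near $s_0$. Midpoint convexity between $(s-\epsilon,t\mp\tau)$ and $(s+\epsilon,t\pm\tau)$ gives
$$\tau\,|\iota(s+\epsilon)-\iota(s-\epsilon)|\le V(s-\epsilon,t)-2V(s,t)+V(s+\epsilon,t).$$
Cut an interval near $s_0$ into pieces of length $2\epsilon$, and sum this inequality over their midpoints. The second differences at all interior points of the $\epsilon$-grid are nonnegative and telescope to at most $2\theta\epsilon$. Letting $\epsilon\to0$ shows that $\iota$ is locally constant, hence constant on $(0,\infty)$.

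Lemma 7(a) gives $|J_s(\sigma)-s\theta|\le2$ for all $\sigma$. Comparing $\sigma_s$ with $\sigma_A$ at $t=\kappa_1s$ then gives $\kappa_1s(1-\iota)\le4$. Letting $s\to\infty$, we get $\iota=1$.

Comparing $\sigma_s$ with $\sigma_B$ gives $J_0(\sigma_s)\ge J_0(\sigma_B)-(2\theta+\kappa_1)s$. Let $\sigma_0\in\mathcal K$ be a limit point of $\sigma_s$ as $s\to0$. By upper semicontinuity,
$$\sigma_0(\{\mathbf e_1\})=1,\qquad J_0(\sigma_0)\ge J_0(\sigma_B)=\Gamma_0(\mathbf e_2)+\Gamma_0(\mathbf e_3).$$
The first relation forces $u_1=0$ almost everywhere off $\mathbf e_1$. By Lemma 7(b), the second forces $u_2u_3=0$ almost everywhere. Hence $\sigma_0=\sigma^*$, contradicting (K3). ∎

## 4 Surrogate losses and real-valued discriminants

Theorem 3 lets an arbitrary rule act on the quantizer output. The output layer of a neural network has less freedom, so we now ask for much less. A nonempty class $\mathcal F$ of functions $\gamma:\mathcal X\to\mathbb R$ is *adjustable* if
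$$a\gamma+b\in\mathcal F\qquad\text{for all }\gamma\in\mathcal F,\ a\in[0,1],\ b\in\mathbb R.$$
This includes networks with an affine output layer, even under norm bounds on all parameters other than the output bias. The decision sets of $\mathcal F$ are the sets $\{\gamma>0\}$.

### 4.1 Properties of the loss

Take $\mathcal Y=\{-1,+1\}$. Let $\phi:\mathbb R\to\mathbb R$ be convex, bounded below and classification-calibrated. The last condition means that $\phi$ is differentiable at $0$ with $\phi'(0)<0$ [7]. Normalize so that $\inf\phi=0$ and $\phi(0)=1$, and define
$$\Lambda(m)=\inf_t\,[\phi(t)+m\phi(-t)],\qquad g=\tfrac12\Lambda(3)-1,\qquad U(t)=\tfrac12[\phi(t)+\phi(-t)].$$
The divergence induced by $\phi$ has $f=-\Lambda$. The function $\Lambda$ is continuous and concave on $[0,\infty)$, with $\Lambda(0)=0$, $\Lambda(1)=2$ and $\Lambda(m)=m\Lambda(1/m)$. Hence $0\le g\le1$. Moreover, $g=0$ exactly when $f(m)=-2\min(m,1)$, that is, when $\phi$ is equivalent to the 0-1 loss. For the squared, logistic and exponential losses, $g$ is approximately $0.50$, $0.62$ and $0.73$.

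The function $U$ is even and convex, with $U(0)=1$ and $U'(0)=0$.

Write $R_\phi(\gamma;P)=\int\phi(y\gamma(x))\,dP$, and let $R_\phi^*(P)$ be its infimum over $\mathcal F$. Let $e_\phi$ and $e_{01}$ denote the excess $\phi$-risk and excess error relative to $\mathcal F$. We use the same notation for unnormalized measures.

Given a hard triple and $0<\lambda\le\delta$, define the measure
$$P_\lambda=\tfrac12\alpha^++\tfrac12\alpha^-+\beta^-+\lambda(\alpha+\nu)^B.$$
A superscript $\pm$ attaches that label to every point. The superscript $B$ attaches $+1$ on $B$ and $-1$ elsewhere. The set $B$ is a Bayes rule for $P_\lambda$.

**Lemma 8.** *Suppose that $g>0$, that $\mathcal F$ is adjustable, and that $(\alpha,\nu,\beta)$ is a hard triple for its decision sets. Then every $\gamma\in\mathcal F$ satisfies*
$$R_\phi(\gamma;P_\lambda)>1+g\delta/2\qquad\text{or}\qquad e_{01}(\gamma;P_\lambda)>\lambda\delta.$$

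*Proof.* Suppose that both fail. Let $\tau>0$ be the smallest number with $\phi(\tau)=g/2$, and consider the decision set $C=\{\gamma>-\tau\}$. On $C$ we have $\phi(-\gamma)\ge g/2$. Since $U(\tau)+\phi(\tau)\ge\Lambda(3)/2=1+g$, off $C$ we have $U(\gamma)\ge U(\tau)\ge1+g/2$. Therefore
$$R_\phi(\gamma;P_\lambda)\ge\int U(\gamma)\,d\alpha+\int\phi(-\gamma)\,d\beta\ge1+\frac g2\big[\alpha(C^c)+\beta(C)\big],$$
so $\alpha(C^c)+\beta(C)\le\delta$. Also,
$$\lambda\nu(C^c)\le\lambda\nu(\gamma<0)\le e_{01}(\gamma;P_\lambda)\le\lambda\delta.$$
This contradicts hardness. ∎

### 4.2 A gap that is independent of the model

**Theorem 9.** *Suppose that $\phi$ is as above and is not equivalent to the 0-1 loss. There is $c_\phi>0$ with the following property. For every adjustable $\mathcal F$ whose decision sets have limited capacity, there is a distribution $P$ such that:*

*(a) some member of $\mathcal F$ is a Bayes classifier;*

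*(b) $|2P(Y=1\mid x)-1|\ge c_\phi$ on the support;*

*(c) every $\gamma\in\mathcal F$ has $e_\phi(\gamma;P)+e_{01}(\gamma;P)\ge c_\phi$.*

*Proof.* By Lemma 5, we may assume that the decision sets have a hard triple. If only their complements do, negate the functions and the labels. Ties cause no difficulty: a small shift removes them on a finite set, and the argument never uses the classification of points where $\gamma=0$.

Choose $T>0$ with $\phi(T)\le g\delta/8$. Since $U'(0)=0$, we can then choose $\lambda\in(0,\delta]$, depending only on $\phi$, such that
$$2\phi(T)+7\lambda\phi(-T)+\frac{U(\lambda T)-1}{\lambda}\le\frac{g\delta}2. \tag{6}$$
Define a second measure,
$$P'=P_\lambda+2\lambda\alpha^++\nu^-.$$
The set $A$ is a Bayes rule for $P'$. Both measures have mass at most $4$ and satisfy (b) with constant $\lambda/2$. We show that one of them, once normalized, satisfies (c) with $c_\phi=\lambda^2/4$. If not, there are $\gamma,\gamma'\in\mathcal F$ whose total excess is at most $\lambda^2$ under $P_\lambda$ and $P'$, respectively.

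Under $P'$, the positive label outweighs the negative one by at least $\lambda\alpha(x)$ on the support of $\alpha$. Hence $\alpha(\gamma'<0)\le\lambda$. Consider
$$\gamma''=(1-\lambda)\gamma'-\lambda T\in\mathcal F.$$
Convexity gives, at every point,
$$\phi(y\gamma'')\le(1-\lambda)\phi(y\gamma')+\lambda\phi(-yT). \tag{7}$$
Where $\gamma'\ge0$, we have $|\gamma''|\le\max\{(1-\lambda)\gamma',\lambda T\}$. Since $U\ge1$, at those points
$$U(\gamma'')\le(1-\lambda)U(\gamma')+\lambda+\big(U(\lambda T)-1\big). \tag{8}$$
Apply (8) to the part of $\frac12\alpha^++\frac12\alpha^-$ on which $\gamma'\ge0$. Apply (7) to the rest of $P'$, which consists of $(\beta+\nu)^-$ and a measure of mass at most $5\lambda$. As $\phi(T)\le1\le\phi(-T)$, this yields
$$R_\phi^*(P')\le R_\phi(\gamma'';P')\le(1-\lambda)\big(R_\phi^*(P')+\lambda^2\big)+\lambda\big[1+2\phi(T)+5\lambda\phi(-T)\big]+U(\lambda T)-1.$$
Solve for $R_\phi^*(P')$ and use (6). Since $P_\lambda\le P'$ and $\phi\ge0$, we get
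$$R_\phi(\gamma;P_\lambda)\le R_\phi^*(P')+\lambda^2\le1+g\delta/2.$$
Also $e_{01}(\gamma;P_\lambda)\le\lambda^2\le\lambda\delta$, contradicting Lemma 8. ∎

**Consequence for learning.** Let $P$ be the distribution in Theorem 9, and let $\hat\gamma_n$ minimize the empirical $\phi$-risk over $\mathcal F$ to within $o(1)$. The support of $P$ is finite, so almost surely the empirical measure lies between $(1-o(1))P$ and $(1+o(1))P$. As $\phi\ge0$, it follows that $e_\phi(\hat\gamma_n)\to0$. Hence $\liminf e_{01}(\hat\gamma_n)\ge c_\phi$ almost surely. In particular, the worst-case asymptotic excess error of cross-entropy minimization does not tend to zero as the network grows.

### 4.3 The size of the gap

For quantizer classes, Lemma 8 gives an explicit bound in terms of the divergence alone. Let $H_\phi(\eta)=\inf_t[\eta\phi(t)+(1-\eta)\phi(-t)]$. This function is continuous, concave and symmetric about $1/2$, with $H_\phi(0)=0$ and $H_\phi(1/2)=1$. Concavity and Jensen's inequality give the classical bounds
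$$2R_{01}(q)\le R_\phi(q)\le H_\phi(R_{01}(q)). \tag{9}$$

**Corollary 10.** *Let $g>0$, and let $\lambda\in(0,1)$ solve $\Lambda(\lambda)=g/1600$. On every quantizer class of limited capacity, the conflict between $\phi$ and the 0-1 loss satisfies $\lambda/1200\le\Delta(\mathcal Q)\le g$.*

*Proof.* Let $\mathcal F$ consist of all real functions of the outputs of members of $\mathcal Q$. It contains the function equal to $0$ on $A$ and $-t$ elsewhere, for every $t$. So $R_\phi^*(P_\lambda)\le1+\lambda+\Lambda(\lambda)$. Since $2\lambda\le\Lambda(\lambda)=g\delta/4$, Lemma 8 shows that every $\gamma\in\mathcal F$ has total excess above $\lambda\delta$.

For a fixed $q$, calibration allows both risks to be minimized simultaneously over $\gamma$, to any accuracy. Thus every $q$ has total excess at least $\lambda\delta$. The mass of $P_\lambda$ is at most $3$, and an arbitrarily small amount of label noise makes it regular. This gives the lower bound.

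By (9), a quantizer with the least error has $\phi$-excess at most $\max_{\eta\le1/2}[H_\phi(\eta)-2\eta]$. The function being maximized is concave, vanishes at both endpoints, and equals $g/2$ at the midpoint. Its maximum is therefore at most $g$. ∎

For example, consider smoothed hinge losses with $\phi(T)=0$ and $\phi(-T)\le K$ for some $T$. Then $\Lambda(m)\le Km$, so the conflict is of order exactly $g$, with constants depending only on $K$.

## 5 Decentralized detection

The constants above are very small. For sensor networks, the limiting gap can be computed exactly, and it is large. Let $\mathcal Q_L$ be the class in which each of $S\ge2$ sensors applies an arbitrary quantizer with at most $L$ levels to its own infinite observation space. For a finite-valued signal $W$, write $I_G(W)$ for the divergence obtained by observing $W$.

**Theorem 11.** *Let $(W_1,W_2,Y)$ have a regular distribution. There are regular network distributions $P_L$ such that, as $L\to\infty$:*

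*(a) some $q_1,q_2\in\mathcal Q_L$ satisfy $I_G(q_j)=I_G(W_j)+o(1)$ for every $G$;*

*(b) for each $q\in\mathcal Q_L$ there is $\xi\in[0,1]$ such that, for every $G$,*
$$I_G(q)\le\xi I_G(W_1)+(1-\xi)I_G(W_2)+o(1),$$
*where the error is uniform in $q$.*

*Consequently, for every pair of generators, $\lim_{L\to\infty}\Delta(\mathcal Q_L)=\sup_{\mathcal Q}\Delta(\mathcal Q)$, the supremum being over all quantizer classes.*

*Proof.* Identify the values of each $W_j$ with elements of a prime field $\mathbb F_p$. For $w\in\mathbb F_p^2$, let $\pi(w)=(\Pr((W_1,W_2)=w,\,Y=y))_y$. For nonnegative functions $u$ on $\mathbb F_p^2$, set
$$\hat G(u)=G\Big(\sum_wu(w)\pi(w)\Big).$$
This function is sublinear. It is also Lipschitz, because the nonzero vectors $\pi(w)$ generate a cone with a compact base in $\Omega$.

Put $m=\lfloor\log_pL\rfloor$ and $N=p^{2m}$. The first sensor observes $(s_1,s_2)$ and the second observes $(t_1,t_2)$, with all four vectors in $\mathbb F_p^m$. The other observations are constant. Let $\mathsf U$ be the uniform distribution on these inputs, and define
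$$w(x)=\big(\langle s_1,t_1\rangle,\langle s_2,t_2\rangle\big),\qquad P_L(x,\cdot)=Z^{-1}p^2\,\mathsf U(x)\,\pi(w(x)).$$
Under $\mathsf U$, the law of $w(x)$ tends to the uniform law, so the normalizing constant $Z$ tends to $1$. With $u_z(w)=p^2\,\mathsf U(q(x)=z,\,w(x)=w)$, we have $ZI_G(q)=\sum_z\hat G(u_z)$.

If the sensors send $s_j$ and $t_j$, the message determines $w_j$. Under $\mathsf U$ it is independent of the other coordinate, which is asymptotically uniform. This proves (a).

For (b), let $\zeta=e^{2\pi\mathrm i/p}$ and expand
$$u_z(w)=\sum_{k\in\mathbb F_p^2}\hat u_z(k)\,\zeta^{-k\cdot w},\qquad \hat u_z(k)=\mathbb E_{\mathsf U}\big[\mathbf 1\{q(x)=z\}\,\zeta^{k\cdot w(x)}\big].$$
Suppose that $k_1k_2\ne0$. The $N\times N$ matrix $D=(\zeta^{k\cdot w(x)})$, indexed by the two observations, is $\sqrt N$ times a unitary matrix. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto functions of the two messages. They have rank at most $L$, so
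$$\sum_{z:\,\mathsf U(q=z)>0}\frac{|\hat u_z(k)|^2}{\mathsf U(q=z)}=\frac{\|\Pi_1D\Pi_2\|_F^2}{N^2}\le\frac LN.$$
By Cauchy–Schwarz, $\sum_z|\hat u_z(k)|\le\sqrt{L/N}\to0$.

Deleting these Fourier terms leaves a real function $A_z(w_1)+B_z(w_2)$ that is uniformly within some $\epsilon_z$ of $u_z$, where $\sum_z\epsilon_z=o(1)$. Since $u_z\ge0$, we have $\min A_z+\min B_z\ge-\epsilon_z$. By adjusting constants, and at most doubling the error, we may take $A_z,B_z\ge0$.

Now $\sum_zu_z=1+o(1)$ uniformly in $w$. It follows that $\sum_zA_z=\xi+o(1)$ and $\sum_zB_z=1-\xi+o(1)$ for some constant $\xi\in[0,1]$. Sublinearity and the Lipschitz property of $\hat G$ give (b).

For the last claim, take any class $\mathcal Q$ and any regular $P$. Let $W_j$ be the output of a maximizer of $I_{G_j}$ over $\mathcal Q$. The minimum in Definition 1 is at most the smaller total excess of these two maximizers. By (a) and (b), every $q\in\mathcal Q_L$ has at least that total excess under $P_L$, up to $o(1)$. ∎

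**Corollary 12.** *As $L\to\infty$, the worst-case excess error of a $\phi$-optimal design in $\mathcal Q_L$ tends to*
$$\max_{0\le\eta\le1/2}\big[\tfrac12H_\phi(\eta)-\eta\big],$$
*however ties are broken. No quantizer class has a larger worst-case excess error.*

*Proof.* The upper bound for every class follows from (9). For the lower bound, take $Y$ uniform and $0<\eta<1/2$. Let $W_2$ be $Y$ flipped with probability $\eta$, so that its $\phi$-risk is $H_\phi(\eta)$ and its error is $\eta$. Let $W_1$ be $Y$ independently erased with probability $\epsilon<H_\phi(\eta)$, so that its $\phi$-risk is $\epsilon$ and its error is $\epsilon/2$. Add an arbitrarily small amount of label noise to obtain regularity.

In Theorem 11, any $\phi$-optimal design must have $\xi\to1$. Its error is therefore at least $\epsilon/2-o(1)$, while error $\eta+o(1)$ is available. Let $\epsilon\uparrow H_\phi(\eta)$. ∎

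The limit is $\frac12\log_2\frac54\approx0.161$ for the logistic loss (mutual information), $(\sqrt2-1)/2\approx0.207$ for the exponential loss (Hellinger distance), and $1/8$ for the squared loss.

## 6 Conclusions

Universal equivalence was defined by comparing all pairs of quantizers. We have shown that it can be tested on the optimal members of any one class of limited capacity, and that its failure costs a fixed amount in all such classes. Increasing the size of a model therefore cannot replace the choice of the right loss in a distribution-free guarantee.

The results are worst-case statements, and the unfavorable distribution depends on the model. The constant in Theorem 3 comes from a compactness argument and is not explicit. Those in Section 4 are explicit but presumably far from sharp. Finding the best constant, even for the logistic loss against the 0-1 loss, remains open.
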